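\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumptions}{Assumptions}
\newcommand{\qed}{\mbox{}\hfill$\Box$}
\newcommand{\pf}{\noindent{\it Proof:} }
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\sf T}}

\title{Trust Region Kullback Proximal Algorithms Can Be Exponentially Slower than EM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kullback proximal point (KPP) method of Chr\'etien and Hero accelerates the EM algorithm by relaxing a Kullback--Leibler penalty. Its practical version uses quadratic models and a Trust Region update. For Poisson data, their theory assumes that the initial level set lies inside the positive orthant. We drop this assumption, reject nonpositive trial points, and consider updates whose expansion and contraction factors stay away from $0$, $1$ and $\infty$. With a system matrix of full column rank and positive counts and background, the method still converges. However, it can take exponential time. We construct deblurring problems with $p$ pixels, a strictly concave log-likelihood, a positive maximizer and a positive starting image, in which all nonzero data lie between $p^{-O(1)}$ and $p^{O(1)}$. From any fixed initial radius or relaxation parameter, the method needs $e^{\Omega(p)}$ iterations to divide the likelihood gap by three, whereas EM needs polynomially many. On a rank deficient variant, the same lower bound holds for every positive relaxation sequence that stays below an inverse polynomial threshold and keeps the iterates positive.
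\end{abstract}

\noindent{\bf Keywords}: {\it EM acceleration, Kullback proximal point, Trust Region methods, exponential lower bound, Poisson deblurring.}

\section{Introduction}

The expectation maximization (EM) algorithm \cite{DLR} is a standard tool for reconstructing images from Poisson counts \cite{SV,VSK}. It preserves positivity and increases the likelihood, but it is often slow. Chr\'etien and Hero \cite{CH} wrote EM as a proximal iteration whose penalty is a Kullback--Leibler divergence between posterior distributions. Weighting the penalty by a relaxation parameter $\beta_k$ gives their Kullback proximal point (KPP) algorithm. To make the steps computable, they expand the likelihood and the penalty to second order and select $\beta_k$ by a Trust Region strategy \cite{More}. The result is a Newton method regularized by the missing information matrix.

Under their assumptions this method is monotone and convergent, and it is superlinear when $\beta_k\to0$. For Poisson data they assume that the whole level set of the starting image lies in the positive orthant. This is restrictive, since it requires the starting image to fit the data better than every image with a vanishing pixel. Boundary behavior of exact Kullback-type proximal iterations was later studied by Tseng \cite{Tseng} and by Chr\'etien and Hero \cite{CH2}. The latter paper describes the choice of relaxation sequence as largely open, and reports that most reasonable choices were at least as fast as EM. Nonasymptotic bounds are now available for EM itself in several settings \cite{KKS,CJ}. It is natural to ask whether the Trust Region method has a comparable guarantee.

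We show that it does not. Throughout, nonpositive trial points are rejected, and the expansion and contraction factors stay away from $0$, $1$ and $\infty$. For problems of full column rank with positive counts and background, convergence survives without the level set assumption (Theorem \ref{thm:conv}). Our main result (Theorem \ref{thm:main}) is that the number of iterations can be exponential in the number of pixels. The example is a one dimensional deblurring problem with additive background, the type of problem used for illustration in \cite{CH}. It has the blur $(1,2,1)$, two weak edge detectors, and a specified starting image, all of polynomial magnitude. EM is polynomial on it, and one undamped Newton step nearly solves it. The bound holds whether one updates the radius or, as in the experiments of \cite{CH}, the relaxation parameter. After one detector is removed, it holds for every sufficiently small positive relaxation sequence that preserves positivity.

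The cause is the quadratic model of the penalty. In the example, the images that fit the data form a thin neighborhood of a polygon. At a corner, two pixels are nearly zero, and a step multiplies them by approximately $1+\sigma$ and $1-\sigma$. Their product decreases, so the second pixel sinks further, on a logarithmic scale, than the first one rises. The Trust Region update keeps $\sigma$ of constant order on average. The depth from which a pixel must recover is therefore multiplied at each corner.

Related effects are known for other methods. Megiddo and Shub \cite{MS} showed that affine scaling trajectories started near the boundary can follow the edges of a polytope, and Mascarenhas \cite{Mas} showed that long affine scaling steps can converge to a wrong vertex. Du et al.\ \cite{Du} slowed gradient descent on a nonconvex function by a chain of saddles with geometrically growing escape times. We borrow the ideas of following edges and of compounding delays from these works. Here the objective is concave, the path has only linearly many corners, and the compounding comes from the approximation of the Kullback penalty. The examples of Cartis, Gould and Toint \cite{CGT} for Newton-type methods are nonconvex and give bounds polynomial in the inverse accuracy. The exponential bound of Allamigeon et al.\ \cite{ABGJ} for barrier methods uses doubly exponential coefficients. We know of no earlier superpolynomial lower bound for the algorithm of \cite{CH}.

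Section \ref{sec:back} recalls the algorithms, and Section \ref{sec:conv} gives the positive results. Section \ref{sec:ex} constructs the example and analyzes a single step. Section \ref{sec:low} proves the lower bound.

\section{Background}
\label{sec:back}

\subsection{The Poisson problem and the KPP algorithm}

Let $P$ be a nonnegative matrix with $p$ nonzero columns, and let $b>0$ be a known background rate. The count at detector $j$ is Poisson with mean $\mu_j(\theta)=(P\theta)_j+b$. Given data $y_j>0$, we maximize
$$
l_y(\theta)=\sum_j \bigl(y_j\log\mu_j(\theta)-\mu_j(\theta)\bigr)
$$
over $\theta\ge0$. Let $\theta^*$ be a maximizer and let $G(\theta)=l_y(\theta^*)-l_y(\theta)$ be the likelihood gap. Products and quotients of vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, and $\|v\|_A^2=v\T Av$. Put
$$
\pi=P\T{\bf 1},\qquad r=P\T(y/\mu),\qquad g=\nabla l_y=r-\pi,\qquad
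\psi(t)=t-\log(1+t).
$$

The complete data record whether each count came from the background or from a pixel, and from which one. The divergence between their posterior distributions is
$$
I_y(\bar\theta,\theta)=\sum_i\bar\theta_i r_i(\bar\theta)\log\frac{\bar\theta_i}{\theta_i}
+\sum_j y_j\log\frac{\mu_j(\theta)}{\mu_j(\bar\theta)} .
$$
The exact KPP algorithm is
\begin{equation}\label{kpp}
\theta^{k+1}={\rm argmax}_{\theta>0}\bigl\{l_y(\theta)-\beta_kI_y(\theta^k,\theta)\bigr\}.
\end{equation}
It is monotone, and $\beta_k\equiv1$ gives EM \cite[Propositions 1 and 2]{CH}.

\subsection{Quadratic models and Trust Region updates}

At $\theta>0$ define
$$
F=P\T{\rm diag}(y/\mu^2)P,\qquad D={\rm diag}(r/\theta),\qquad M=D-F .
$$
Then $F=-\nabla^2l_y(\theta)$, and the missing information $M$ is the Hessian of $I_y(\theta,\cdot)$ at $\theta$. The Cauchy--Schwarz inequality gives $(Pv)_j^2\le(P\theta)_j\sum_iP_{ji}v_i^2/\theta_i$, whence
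\begin{equation}\label{kappa}
0\preceq F\preceq\kappa D,\qquad \kappa=\max_j\,(P\theta)_j/\mu_j<1 .
\end{equation}
Thus the background makes $M$ positive definite, as required in \cite{CH}.

The approximate KPP step with multiplier $\beta$ is $s=s(\beta)=(F+\beta M)^{-1}g$. In terms of the relative change $\sigma=s/\theta$, it satisfies
\begin{equation}\label{step}
\beta\, r\sigma=g-(1-\beta)Fs .
\end{equation}
A superscript $+$ denotes evaluation at $\theta+s$. Simultaneous diagonalization of $F$ and $M$ shows that $\|s(\beta)\|_M$ is nonincreasing in $\beta$ and that $\beta\|s(\beta)\|_M\le\|g\|_{M^{-1}}$.

The predicted increase of the likelihood is $g\T s-\frac12\|s\|_F^2\ge\frac12\|s\|_F^2$. Let $\rho=Ps/\mu$, so that $\|\rho\|_\infty\le\kappa\|\sigma\|_\infty$. If $\|\rho\|_\infty\le1/2$, the Taylor remainder is at most $\sum_jy_j|\rho_j|^3\le\|\rho\|_\infty\|s\|_F^2$. In that case
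\begin{equation}\label{ratio}
\frac{\mbox{actual increase}}{\mbox{predicted increase}}\ \ge\ 1-2\|\rho\|_\infty .
\end{equation}

Fix $0<m<m'<1$. A trial step is {\it accepted} if $\theta+s>0$ and this ratio is at least $m$. It is {\it very successful} if, in addition, the ratio exceeds $m'$. A rejected trial leaves $\theta$ unchanged. The algorithm stops if $g=0$. The multiplier is selected through a control parameter $\Delta>0$ in one of two ways.

{\it Radius rule.} Take the least $\beta\ge0$ with $\|s(\beta)\|_M\le\Delta$. This is Algorithm 1 of \cite{CH}. We use it only when $P$ has full column rank.

{\it Multiplier rule.} Take $\beta=1/\Delta$.

\begin{assumptions}\label{ass}
There are constants $1<\gamma\le\Gamma$ such that:
\begin{itemize}
\item[(i)] after a very successful trial, $\Delta$ is multiplied by a factor in $[\gamma,\Gamma]$;
\item[(ii)] after a rejected trial, $\Delta$ is divided by a factor in $[\gamma,\Gamma]$;
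\item[(iii)] after any other trial, $\Delta$ is multiplied by a factor in $[1/\Gamma,\Gamma]$.
\end{itemize}
\end{assumptions}

The factors may depend on the whole history. The experiments of \cite{CH} use the multiplier rule with factors $2$ and $1.6$.

\section{Convergence without the Level Set Assumption}
\label{sec:conv}

\subsection{The exact algorithm}

We first record a benchmark. Its proof adapts the classical entropy arguments of \cite{CT,VSK,IT} to the present model.

\begin{proposition}\label{prop:exact}
Let $\theta^0>0$ and $0<\beta_k\le1$. Put $w^k=\theta^kr(\theta^k)$, $w^*=\pi\theta^*$ and
$V_k=\sum_i\bigl(w_i^*\log(w_i^*/w_i^k)-w_i^*+w_i^k\bigr)$. The iterates of (\ref{kpp}) satisfy
$$
G(\theta^N)\le V_0\Big/\sum_{k<N}\beta_k^{-1}.
$$
\end{proposition}

\pf
Write $\beta=\beta_k$. Up to a constant, the objective in (\ref{kpp}) is
$(1-\beta)\sum_j y_j\log\mu_j+\beta\sum_i w_i^k\log\theta_i-\pi\T\theta$, which has a unique positive maximizer. Evaluate $\theta$, $g$ and $\mu$ there. Stationarity gives
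$w^k=\theta(\pi-(\beta^{-1}-1)g)$, while $w^{k+1}=\theta(\pi+g)$. Since $-\log(1-t)\ge t$,
$$
V_k-V_{k+1}\ge\beta^{-1}g\T(\theta^*-\theta)-\sum_iw_i^*\psi(g_i/\pi_i).
$$
Let $\mu^*=\mu(\theta^*)$ and $B=\sum_jy_j\psi(\mu_j^*/\mu_j-1)\ge0$. Direct substitution gives $g\T(\theta^*-\theta)=G(\theta)+B$. If $\theta_i^*>0$, the weights $P_{ji}y_j/(\pi_i\mu_j^*)$ sum to one, and they average the numbers $\mu_j^*/\mu_j-1$ to $g_i/\pi_i$. By Jensen's inequality and $P\theta^*\le\mu^*$, the last sum in the display is at most $B$. Hence $V_k-V_{k+1}\ge G(\theta^{k+1})/\beta_k$. Sum over $k$, and use monotonicity and $V_N\ge0$.
\qed

\subsection{The Trust Region algorithm}

\begin{theorem}\label{thm:conv}
Let $P$ have full column rank, let $y>0$ and $b>0$, and let Assumptions \ref{ass} hold. Under either rule, from any $\theta^0>0$ and any initial $\Delta>0$, the iterates converge to $\theta^*$.
\end{theorem}

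\pf
In this proof constants may depend on the problem and the initialization, and we may assume that $g$ never vanishes. The iterates stay in a compact convex level set in the closed orthant. On this set $r$ is bounded above and away from zero, $F$ is uniformly positive definite, and $\kappa$ is bounded away from one. So $M$ is uniformly comparable to ${\rm diag}(1/\theta)$, and $F\preceq CM$.

Since $|(Fs)_i|\le\kappa r_i\|\sigma\|_\infty$, equation (\ref{step}) gives $\|\sigma\|_\infty\le C/\beta$ for $\beta\ge1$. By (\ref{ratio}), every trial with a sufficiently large multiplier is very successful. Hence infinitely many steps are accepted, and the multipliers are bounded under the multiplier rule.

Under the radius rule, put $R=\|g\|_{M^{-1}}/\Delta$. Then $\beta\le R\le\beta+C$. As $g$ is Lipschitz, an accepted step has $\|g^+\|_{M^{-1}}\le(R+C)\Delta$. If $R$ exceeds a large constant $R_0$, the trial is very successful and $M^+\succeq(1-C/R)M$. The next value of $R$ is then at most $(1+C/R)(R+C)/\gamma\le R$. If $R\le R_0$, a rejection leads to a value at most $\Gamma R_0$. An acceptance also leads to a bounded value, because
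$$
\sum_i\theta_i^+(g_i^+)^2\le\sum_i\theta_i(g_i^+)^2+C\sum_i|s_ig_i^+|\le C'\Delta^2
$$
by Cauchy--Schwarz. So the multipliers are again bounded.

An accepted step gains at least $\frac m2\|s\|_F^2$, so the accepted steps tend to zero. By (\ref{step}), $\theta g\to0$. Every cluster point therefore maximizes $l_y$ on a face of the orthant. By strict concavity there are finitely many such points, and since the steps tend to zero, the iterates converge. Suppose $g_i>0$ at the limit. Then $\theta_i\to0$, whereas (\ref{step}) gives $\sigma_i>0$ at all late accepted steps, a contradiction. Thus the limit satisfies $g\le0$ and $\theta g=0$, and it equals $\theta^*$.
\qed

\section{A Deblurring Example}
\label{sec:ex}

\subsection{Construction}

Let $n$ be a large multiple of $4$, and set
$$
p=2n+1,\qquad \eps=n^{-12},\qquad b=\eps^{-3},\qquad \eta=n^6\eps=n^{-6}.
$$
The {\it square problem} has $p$ detectors:
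\begin{align*}
(P\theta)_1&=\eps^2\theta_1,\qquad (P\theta)_2=\eps(\theta_1+\theta_2),\\
(P\theta)_j&=\theta_{j-2}+2\theta_{j-1}+\theta_j\qquad(3\le j\le p).
\end{align*}
This matrix is triangular and invertible. The {\it reduced problem} omits detector 1, and there we use only $\beta>0$. Unless stated otherwise, the estimates below apply to both problems. We have $1\le\pi_i\le4$ for all $i$, $\pi_i\ge3$ for even $i$, and $\pi_i=4$ for $3\le i\le p-2$.

The common kernel of the rows $j\ge3$ is the plane $\mathcal K$ of vectors $\bigl((-1)^i(\alpha_0+\alpha_1i)\bigr)_i$. One of its translates consists of the images
$$
\vartheta(u,z)_i=\begin{cases}(i/2-u)^2+z,& i\mbox{ even},\\
\eps^{-1}+ui-u^2-z,& i\mbox{ odd},\end{cases}
\qquad (u,z)\in{\mathbb R}^2 .
$$
For any image put $u(\theta)=\eps^{-1}+1-\theta_1-\theta_2$, which recovers $u$ from $\vartheta(u,z)$. The source, the starting image and the data are
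\begin{equation}\label{data}
\theta^\circ=\vartheta(n,1),\qquad \theta^0=\vartheta(n/4,n^{-K}),\qquad
\|y-\mu(\theta^\circ)\|\le\eps^3 .
\end{equation}
Any such $y$ is allowed. The constant $K\ge13$ will be chosen last. Until then, $c$, $C$ and all $O(\cdot)$ and $o(1)$ estimates depend only on $m',\gamma,\Gamma$, and not on $K$.

The numbers $(Pv)_j$, $j\ge3$, are the second differences of $(-1)^iv_i$, up to sign. Summing twice gives the following interpolation property.

\begin{itemize}
\item[(I)] If $(Pv)_j=O(n\eps)$ for $j\ge3$, then $v$ is within $O(n^4\eps)$, in sup norm, of the element of $\mathcal K$ that agrees with it at any two prescribed coordinates.
\end{itemize}

Similarly, in the square problem $\|Pv\|=O(\eps^3)$ implies $\|v\|_\infty=O(n\eps)$. So there is a positive maximizer $\theta^*=\theta^\circ+O(n\eps)$ with $\mu(\theta^*)=y$. For the reduced problem, we obtain one by supplying the value $y_1=\mu_1(\theta^\circ)$.

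Let $e=y-\mu(\theta)$. Then $y_j=b(1+O(\eps^2))$ and
\begin{equation}\label{e2}
e_2=-\eps\,(n-u(\theta))+O(\eps^3).
\end{equation}
The gap $G=\sum_jy_j\psi(-e_j/y_j)$ is convex in $e$, and
\begin{equation}\label{gap}
G=(1+o(1))\,\eps^3\|e\|^2/2\qquad\mbox{when }\|e\|\le1 .
\end{equation}
At $\theta^0$ we have $\|e\|=(3/4+o(1))n\eps$. Hence $\|e\|\le n\eps$ on
$$
\mathcal L=\{\theta>0:\ l_y(\theta)\ge l_y(\theta^0)\}.
$$
It follows that, on $\mathcal L$,
\begin{equation}\label{basic}
\|\theta\|_\infty=O(\eps^{-1}),\quad \mu_j=b(1+O(\eps^2)),\quad
r_i=\pi_i+O(n\eps^4),\quad \kappa=O(\eps^2).
\end{equation}
For any trial step from $\mathcal L$, the inequality $\|s\|_F^2\le g\T s=(e/\mu)\T Ps$ gives
\begin{equation}\label{trial}
\|Ps\|\le2n\eps,\qquad \|\rho\|_\infty=O(n\eps^4),\qquad |1-u^+/n|\le4 .
\end{equation}
So (I) applies to $s$. Moreover, by (\ref{ratio}), a trial with $\theta+s>0$ is very successful and ends in $\mathcal L$. Only positivity can cause a rejection.

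\subsection{Geometry of the level set}

We call $x_a=\theta_{2a}$ the value at {\it site} $a$, for $1\le a\le n$. For $3\le a\le n/2$ let
$$
\mathcal E_a=\{\theta\in\mathcal L:\ x_a\le1/10\}.
$$
These sets are neighborhoods of consecutive edges of a polygon.

\begin{lemma}\label{lem:geo}
On $\mathcal E_a$ we have $|u-a|\le3/5$ and $1\le x_{a-1}+x_{a+1}\le3$. For every site $a+t$ with $|t|\ge2$,
$$
x_{a+t}\ge1,\qquad \log x_{a+t}=2\log|t|+O(1/|t|).
$$
Every odd pixel equals $\eps^{-1}+O(n^2)$.
\end{lemma}

\pf
Apply (I) to $\theta-\theta^\circ$ at the first two coordinates. This gives $\theta=\vartheta(u,z)+O(n^4\eps)$ with $u=u(\theta)$ and some $z$. Therefore
$$
x_{a+t}=x_a+t^2-2t(u-a)+o(1).
$$
Positivity at $t=\pm1$ gives $2|u-a|\le1.1+o(1)$, and then $z=O(1)$. The assertions follow by substitution.
\qed

\medskip
In particular, at each point of $\mathcal E_a$ there is a neighbor $a'=a\pm1$ such that all pixels other than $2a$ and $2a'$ are at least $1/2$.

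\subsection{Analysis of one step}

We measure the multiplier by the step size $h$, and fix a reference multiplier $\beta_*$ corresponding to $h=1/20$:
$$
h=n\eps^5/\beta,\qquad \beta_*=20\,n\eps^5 .
$$

\begin{lemma}\label{lem:id}
For $\theta\in\mathcal L$, $\beta>0$ and $t\in[1,p]$,
\begin{align}
\sum_i(-1)^ir_i\sigma_i&=O(\eps(1+h)),\label{E1}\\
\sum_i(-1)^i(t-i)r_i\sigma_i&=h\,(1-u^+/n)+O(n\eps(1+h)).\label{E2}
\end{align}
In the reduced problem the left side of (\ref{E1}) is zero.
\end{lemma}

\pf
Equation (\ref{step}) reads $r\sigma=P\T\xi$, where, by (\ref{basic}) and (\ref{trial}),
$$
\xi_j=\frac{e_j-(y_j/\mu_j)(Ps)_j}{\beta\mu_j}+\frac{y_j(Ps)_j}{\mu_j^2}
=\frac{h\,e_j^+}{n\eps^2}+O(\eps(1+h)).
$$
Both test vectors belong to $\mathcal K$. The two sums therefore equal $-\eps^2\xi_1$ and $-\eps\xi_2-(t-1)\eps^2\xi_1$, with $\xi_1$ absent in the reduced problem. Now use $e_1^+=O(n\eps)$ and (\ref{e2}) at $\theta+s$.
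\qed

\medskip
The next bound is uniform, however close $\theta$ is to the boundary.

\begin{lemma}\label{lem:size}
For $\theta\in\mathcal E_a$ and $\beta>0$ we have $\|\sigma\|_\infty\le10h+O(\eta)$. In particular, every trial with $\beta\ge\beta_*$ is very successful.
\end{lemma}

\pf
Write $s=s'+s''$, where $s'$ is the $D$-orthogonal projection of $s$ on $\mathcal K$, and put $\sigma'=s'/\theta$, $\sigma''=s''/\theta$. Compare $s$ with the element of $\mathcal K$ that agrees with it at $2a$ and $2a'$. By (I), $\|s''\|_D=O(n^{9/2}\eps)$. By Cauchy--Schwarz, the sum of $|\sigma_i''|$ over $i\ne2a,2a'$ is $O(n^5\eps)$. Orthogonality gives $\sum_i(-1)^i(t-i)r_i\sigma_i''=0$ for every $t$. Taking $t=2a$ and $t=2a'$ bounds the two remaining coordinates, so $\|\sigma''\|_\infty=O(\eta)$.

By orthogonality again, (\ref{E1}) and (\ref{E2}) hold with $\sigma'$ on their left sides. The number $(-1)^i\sigma_i'$ has the sign of an affine function of $i$. So for some $t\in[1,p]$ all terms of (\ref{E2}) have the same sign, and
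$$
\sum_i|t-i|\,r_i|\sigma_i'|\le4h+O(n\eps(1+h)).
$$
All indices but at most one satisfy $|t-i|\ge1/2$. Over these, the sum of $r_i|\sigma_i'|$ is at most $8h+O(n\eps(1+h))$. Equation (\ref{E1}) gives the same bound for the remaining index. Since $r_i\ge1-o(1)$, the estimate follows. For $h\le1/20$ it implies $\theta+s>0$.
\qed

\medskip
Call a step {\it tame} if both its endpoints belong to the same set $\mathcal E_a$.

\begin{lemma}\label{lem:tame}
A tame step has $\beta>0$, $h=O(n^2)$, $\|\sigma\|_\infty=O(n^2)$ and $\|s\|_M=O(n^{5/2})$. It satisfies $\sigma_i=O(n^2\eps)$ for odd $i$, and
\begin{align}
\sum_{i\ {\rm even}}\pi_i\sigma_i&=O(\eta),\label{T1}\\
\sum_{i\ {\rm even}}(t-i)r_i\sigma_i&\ge h/3-O(\eta)\qquad(1\le t\le p).\label{T2}
\end{align}
\end{lemma}

\pf
Lemma \ref{lem:geo} gives $u^+\le n/2+1$ and $\|s\|_\infty=O(n^2)$, and hence the estimate for odd $i$. In the square problem, $\beta=0$ would give $e^+=e^2/y$ and thus $u^+=n+o(1)$. So $\beta>0$.

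The odd terms of (\ref{E2}) total $O(n^4\eps)$, which proves (\ref{T2}). Take $t=1$ there. Since $\sigma_i>-1$, the left side is at most $O(n^2)$. Thus $h=O(n^2)$, and Lemma \ref{lem:size} bounds $\sigma$. Next, $\|s\|_M^2\le\sum_ir_is_i\sigma_i=O(n^5)$. Finally, (\ref{T1}) follows from (\ref{E1}) and (\ref{basic}).
\qed

\section{An Exponential Lower Bound}
\label{sec:low}

We treat three kinds of runs, all started at $\theta^0$.

\begin{itemize}
\item[(A)] The square problem under the radius rule, with Assumptions \ref{ass} and initial $\Delta\in[n^{-100},n]$.
\item[(B)] The square problem under the multiplier rule, with the same conditions.
\item[(C)] The reduced problem with steps $s(\beta_k)$, for any choice of $0<\beta_k\le\beta_*$, for as long as the iterates are positive. In this case set $\gamma=\Gamma=2$ and $m'=1/2$ when defining constants.
\end{itemize}

From now on, $k$ counts only accepted steps. Rejected trials can only add to the number of iterations.

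\subsection{Behavior of the update rules}

A site is {\it dark} if $x_a\le\eps$. An iterate is {\it trapped} if it has a dark site $a$ with $3\le a\le n/2$. We first exclude escape by one large step.

\begin{lemma}\label{lem:jump}
Suppose $\theta^0,\ldots,\theta^k$ are trapped, and let $a\in[3,n/2]$ be dark at $\theta^k$. Then step $k$ is tame, and $x_a=O(n^2\eps)$ at $\theta^{k+1}$.
\end{lemma}

\pf
By induction the earlier steps are tame. By Lemma \ref{lem:tame}, it suffices to prove $x_a^+\le1/10$.

In case (A), a tame step has an active radius constraint, because $\beta>0$. So the current radius is $O(n^{5/2})$, and this also holds for $k=0$. By (\ref{kappa}) and (\ref{basic}), $|s_{2a}|=O(n^{5/2}\sqrt\eps)=o(1)$.

In case (B), $h_0\le1$, and $h_k\le\Gamma h_{k-1}=O(n^2)$ for $k\ge1$. Apply Lemma \ref{lem:size}.

In case (C), the sums of $r_i\sigma_i$ over even and odd pixels are equal. The odd terms are $O(1)$ by (\ref{basic}) and Lemma \ref{lem:geo}, and every $\sigma_i$ exceeds $-1$. Hence $\sigma_{2a}=O(n)$.
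\qed

\medskip
We next show that the algorithm cannot advance mainly by small steps. Put
$$
\lambda_k=\max_i\bigl|\log(\theta_i^{k+1}/\theta_i^k)\bigr|,\qquad
\chi=\min\{\log\gamma,\ 1/(8\Gamma^4)\}.
$$
Step $k$ is {\it short} if $h_k<\chi/100$, and {\it long} otherwise. By Lemma \ref{lem:size}, a short step from a trapped iterate has $\lambda_k\le\chi/4$.

\begin{lemma}\label{lem:short}
Let $k_2\ge1$. Suppose that $\theta^0,\ldots,\theta^{k_2-1}$ are trapped and that $\theta^{k_2}$ has at most one dark site. Then, for $0\le k_1\le k_2$,
$$
\sum_{k_1\le k<k_2}(1+\lambda_k)\le
C\Bigl(\log n+\sum_{\substack{k_1\le k<k_2\\ k\ {\rm long}}}(1+\lambda_k)\Bigr).
$$
\end{lemma}

\pf
It suffices to bound the number of short steps. In case (C) there are none. In case (B), Lemma \ref{lem:size} gives $h_{k+1}\ge\min\{\gamma h_k,1/(20\Gamma)\}$, and $h_0\ge n^{-159}$. So only the first $O(\log n)$ steps can be short.

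Consider case (A). For $k\le k_2$, let $\delta_k$ be the radius of the accepted trial at $\theta^k$, and let $N_k=\|s(\beta_*)\|_M$ at that point. By Lemmas \ref{lem:size} and \ref{lem:jump}, the reference step $s(\beta_*)$ is tame, so $N_k=O(n^{5/2})$. At $\theta^{k_2}$, apply (\ref{T2}) to the reference step, taking for $t$ the pixel index of the dark site if there is one. Some pixel larger than $\eps$ must have $|\sigma_i|\ge cn^{-2}$. Therefore
\begin{equation}\label{Nlow}
N_{k_2}\ge c\,n^{-2}\sqrt\eps .
\end{equation}
A rejected trial has $\beta<\beta_*$, so its radius is at least the norm of the reference step. Hence
\begin{equation}\label{rad}
\delta_{k+1}\ge\min\{\gamma\delta_k,\ N_{k+1}/\Gamma\},\qquad
\delta_0\ge\min\{n^{-100},N_0/\Gamma\}.
\end{equation}

We claim that, for $k<k_2$:
\begin{itemize}
\item[(a)] $\log N_{k+1}\le\log N_k+\lambda_k/2+o(1)$;
\item[(b)] if step $k$ is short and $\delta_k\ge N_k/\Gamma^2$, then $\chi$ can be subtracted from the right side of (a);
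\item[(c)] if step $k$ is long, then $N_{k+1}=O(n)\,\delta_k$.
\end{itemize}
Drop the index $k$, recall that $\delta=\|s\|_M$, and put
\begin{align*}
v^0&=(F+\beta_*M)^{-1}g,& v^1&=(F+\beta_*M)^{-1}(g-Fs),\\
v^2&=(F^++\beta_*M)^{-1}g^+,& v^3&=(F^++\beta_*M^+)^{-1}g^+ .
\end{align*}
Thus $N=\|v^0\|_M$ and $N^+=\|v^3\|_{M^+}$. We compare these four vectors in turn.

Choose coordinates in which $M$ is the identity and $F$ is diagonal. The diagonal matrix $S=(F+\beta M)^{-1}F$ has entries in $[0,1]$, and
$$
v^1=v^0-Sv^0,\qquad s=Sv^0+\beta_*(F+\beta M)^{-1}Mv^0 .
$$
Consequently
$$
\|v^1\|_M^2\le N^2-\|Sv^0\|_M^2,\qquad \delta\le\|Sv^0\|_M+20hN .
$$
So $\|v^1\|_M\le N$ and $\delta=O(n^2)N$. Under the hypotheses of (b), $\|Sv^0\|_M\ge N/(2\Gamma^2)$, and therefore $\|v^1\|_M\le e^{-\chi}N$.

Next, $g^+-g+Fs=P\T\bigl(y\rho^2/(\mu(1+\rho))\bigr)$, and the weights defining $F$ change by the factors $(1+\rho_j)^{-2}$. Since $\|\rho\|_\infty=O(n\eps^4)$ and $F\preceq O(\eps^2)M$, Cauchy--Schwarz gives
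\begin{equation}\label{err}
\begin{split}
\|g^+-g+Fs\|_{M^{-1}}&=O(\eps\beta_*)\,\delta,\\
\|(F^+-F)v^1\|_{M^{-1}}&=O(\eps\beta_*)\,N .
\end{split}
\end{equation}
The difference of these two vectors is $(F^++\beta_*M)(v^2-v^1)$. Hence $\|v^2-v^1\|_M=O(n^2\eps)N$.

Finally, (\ref{kappa}) and (\ref{basic}) give $\Lambda^{-2}M\preceq M^+\preceq\Lambda^2M$ with $\Lambda=e^{\lambda/2+o(1)}\ge1$. Subtracting the equations for $v^2$ and $v^3$ shows that $(v^3-v^2)\T(M^+v^3-Mv^2)\le0$. Diagonalizing $M$ and $M^+$ simultaneously, we obtain
$$
\|v^3\|_{M^+}^2+\|v^2\|_M^2\le(v^2)\T(M+M^+)v^3
\le(\Lambda+\Lambda^{-1})\|v^2\|_M\|v^3\|_{M^+}.
$$
So $N^+\le\Lambda\|v^2\|_M$, which proves (a) and (b).

For (c), note that $g-Fs=\beta Ms$, and that $\beta=O(\beta_*)$ at a long step. By (\ref{err}), $\|g^+\|_{M^{-1}}=O(\beta_*)\delta$. Also $(M^+)^{-1}\preceq O(n^2)M^{-1}$, because $\theta^+\le O(n^2)\theta$. Claim (c) follows from $N^+\le\|g^+\|_{(M^+)^{-1}}/\beta_*$.

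We now count the short steps. Let $\omega_k=\max\{0,\log(N_k/(\Gamma\delta_k))\}$. By (\ref{rad}) and (a),
$$
\omega_{k+1}\le\max\{0,\ \omega_k+\lambda_k/2+o(1)-\log\gamma\}.
$$
So $\omega$ does not increase at a short step. By (\ref{rad}) and (c), it is $O(\log n)$ initially and after each long step. Hence $\omega_k=O(\log n)$ for all $k\le k_2$.

Put $\Psi_k=\log N_k+\omega_k$. A long step increases $\Psi$ by at most $1+\lambda_k$. A short step decreases it by at least $\chi/2$. Indeed, if $\omega_k\le\log\gamma$, then (b) applies. Otherwise use (a) and the last display. Since $\Psi_{k_1}-\Psi_{k_2}\le C\log n$ by (\ref{Nlow}), summation proves the lemma.
\qed

\subsection{Main result}

\begin{theorem}\label{thm:main}
There are constants $K$, $c>0$ and $n_0$, depending only on $m',\gamma,\Gamma$, with the following property. For every multiple $n\ge n_0$ of $4$, all data satisfying (\ref{data}), and every run of type (A), (B) or (C),
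$$
G(\theta^k)>\tfrac13\,G(\theta^0)\qquad\mbox{for all iterates with }k\le e^{cn}.
$$
\end{theorem}

\pf
A trapped iterate has $u\le n/2+1$. By (\ref{e2}) and (\ref{gap}), its gap is at least $(4/9-o(1))G(\theta^0)$. We show that the iterates remain trapped for exponentially many steps.

Define the {\it depth} of an image as $-\log\min_ax_a$. The image $\theta^0$ has depth $K\log n$, and its only dark site is $n/4$. Suppose that the iterates up to $\theta^{k_1}$ are trapped, and that $\theta^{k_1}$ has exactly one dark site $a$ and depth $d\ge K\log n$. Let $k_2$ be the first later index at which $a$ is not dark. If there is none, all iterates are trapped and we are done. Otherwise we prove that $\theta^{k_2}$ has exactly one dark site $a'=a\pm1$, and that its depth $d'$ satisfies
\begin{equation}\label{grow}
d'\ge(1+c_1)\,d
\end{equation}
for a constant $c_1>0$.

By Lemma \ref{lem:jump}, $\theta^{k_1},\ldots,\theta^{k_2}$ belong to $\mathcal E_a$. By Lemma \ref{lem:geo}, $\theta^{k_2}$ has at most one dark site, which must be a neighbor of $a$. So Lemma \ref{lem:short} applies. Put
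$$
\Phi_k=-\sum_{i\ {\rm even}}\pi_i\log\theta_i^k,\qquad
L_k=\sum_{i\ {\rm even}}\pi_i\psi(\sigma_i^k),\qquad L=\sum_{k_1\le k<k_2}L_k .
$$
Equation (\ref{T1}) gives $\Phi_{k+1}-\Phi_k=L_k+O(\eta)$. Since $e^t-1-t\ge\frac13\min\{t^2,|t|\}$, we also have
\begin{equation}\label{loss}
L_k\ge\min\{\lambda_k^2,\lambda_k\}
\end{equation}
whenever the maximum defining $\lambda_k$ is attained at an even pixel. By Lemma \ref{lem:tame}, this is so when $\lambda_k\ge\eta$.

{\it Step 1: $L$ adds to the depth.} At a long step, (\ref{T2}) gives $\lambda_k\ge cn^{-2}$, so $1+\lambda_k\le Cn^4L_k$ by (\ref{loss}). Lemma \ref{lem:short} yields $k_2-k_1\le C(\log n+n^4L)$. As $\eta=n^{-6}$,
$$
\Phi_{k_2}-\Phi_{k_1}\ge L/2-1 .
$$
By Lemma \ref{lem:geo}, the sites at distance at least two from $a$ contribute $O(\log n)$ to this difference. The three remaining sites have weight $4$. At each of the two times, one of them attains the minimum and the other two have values in $(\eps,3]$. Thus $\Phi_{k_2}-\Phi_{k_1}=4(d'-d)+O(\log n)$, and
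\begin{equation}\label{one}
0\le L\le8(d'-d)+C\log n .
\end{equation}
In particular $d'\ge(K-C)\log n$. For large $K$, the image $\theta^{k_2}$ therefore has a dark site $a'=a\pm1$.

{\it Step 2: $L$ is at least proportional to the depth.} The site $a'$ is not dark at time $k_1$. Let $k'<k_2$ be the last time at which it is not dark. Then
$$
d'-12\log n\le\sum_{k'\le k<k_2}\lambda_k,
$$
and $\lambda_{k'}\le1+L$ by (\ref{loss}).

For $k'<k<k_2$, both $a$ and $a'$ are dark. The step then has $s_{2a},s_{2a'}=O(n^2\eps)$, and (I) gives $\|s\|_\infty=O(n^4\eps)$. All other pixels are at least $1/2$, so they contribute $O(\eta)$ to (\ref{T2}). Taking $t=2a$ there, we find
$$
2r_{2a'}|\sigma_{2a'}|\ge h_k/3-O(\eta).
$$
Each long step in this range thus has $\lambda_k\ge c$, and so $1+\lambda_k\le CL_k$. Lemma \ref{lem:short}, applied from $k'+1$ to $k_2$, now gives
\begin{equation}\label{two}
d'\le C(L+\log n).
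\end{equation}

{\it Step 3: iteration.} Together, (\ref{one}) and (\ref{two}) give $d'\le C_1(d'-d+\log n)$, with $C_1$ independent of $K$. Choose $K$ so large that $d'\ge(K-C)\log n$ implies $d'\ge2C_1\log n$. Then $d'-d\ge d'/(2C_1)$, which proves (\ref{grow}) with $c_1=1/(2C_1)$.

Apply (\ref{grow}) successively $n/4-3$ times, starting at $\theta^0$. The dark site moves by one each time, so it stays in $[3,n/2]$. We reach a trapped iterate of depth at least $(1+c_1)^{n/4-3}K\log n$, all of whose predecessors are trapped. While its dark site remains dark, each step is tame and multiplies the value there by $O(n^2)\le n^3$. That site therefore stays dark for at least
$$
\bigl\lfloor\bigl((1+c_1)^{n/4-3}K-12\bigr)/3\bigr\rfloor
$$
further steps. This exceeds $e^{cn}$ for a suitable $c>0$ and large $n$.
\qed

\medskip
Case (C) is not vacuous. By Lemma \ref{lem:size}, the constant sequence $\beta_k=\beta_*$ keeps the iterates positive throughout this period.

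\subsection{Comparison with EM and exact KPP}

From here on, $K$ is fixed as in Theorem \ref{thm:main}.

\begin{proposition}\label{prop:comp}
On either problem, exact KPP started at $\theta^0$ with $0<\beta_k\le1$ satisfies
$$
\frac{G(\theta^N)}{G(\theta^0)}\le\frac{C\,n^{61}\log n}{\sum_{k<N}\beta_k^{-1}} .
$$
\end{proposition}

\pf
In Proposition \ref{prop:exact}, an even pixel has $w_i^0,w_i^*=O(n^2)$ and $|\log(w_i^*/w_i^0)|=O(\log n)$. An odd pixel has $w_i^*=O(\eps^{-1})$ and $w_i^0/w_i^*=1+O(n^2\eps)$, so it contributes $O(n^4\eps)$. Thus $V_0=O(n^3\log n)$. By (\ref{gap}), $G(\theta^0)\ge cn^2\eps^5=cn^{-58}$.
\qed

\medskip
So EM divides the gap by any constant in polynomially many iterations. Exact KPP does so in $O(\log n)$ iterations if $\beta_k=2^{-k}$. With $\beta_k=\beta_*$ it needs $O(n^2\log n)$ iterations, whereas on the reduced problem its quadratic approximation, with the same parameters, needs $e^{\Omega(n)}$. On the square problem, the undamped Newton step from $\theta^0$ has $\|e^+\|=\|e^2/y\|=O(n^2\eps^5)$. It therefore lands at a positive image within $O(n\eps)$ of $\theta^*$.

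\subsection{Discussion}

The lower bound persists under Poisson noise. Multiply $P$ and $b$ by the exposure time $T=\eps^{-10}$, and draw integer counts $Y$ from the source $\theta^\circ$. For $y=Y/T$ we have ${\sf E}\|y-\mu(\theta^\circ)\|^2=O(n\eps^7)$. By Markov's inequality, (\ref{data}) holds with probability $1-O(n\eps)$. The rescaling leaves $s(\beta)$ unchanged and multiplies norms of steps by $T^{1/2}=n^{60}$. Any fixed initial $\Delta$ is thus still covered for large $n$.

The starting image can also be taken to be flat. All the algorithms considered are invariant under rescaling of the pixels, and replacing $P$ by $P\,{\rm diag}(\theta^0)$ turns $\theta^0$ into ${\bf 1}$. The pixel sensitivities then vary by polynomial factors.

Theorem \ref{thm:main} does not contradict \cite{CH}, since our level set meets the boundary of the orthant. It also has limitations. The powers of $n$ were chosen to shorten the proofs, and the separation from EM is established only for very large $n$. Procedure 1 of \cite{CH} formally permits update factors arbitrarily close to $0$ or $1$, which Assumptions \ref{ass} exclude. Case (C) says nothing about sequences that exceed $\beta_*$. Methods that project an infeasible step, or impose positivity inside the quadratic subproblem, are different algorithms and are not covered.

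\section{Conclusions}

For Poisson problems of full column rank with positive counts and background, the convergence theorem for the Trust Region KPP algorithm extends to all positive starting images, under Assumptions \ref{ass}. It cannot be strengthened to a polynomial iteration bound, even for a banded matrix, a unique positive maximizer and data of polynomial magnitude. EM and exact KPP with $\beta_k\le1$ are polynomial on the same examples. The exact Kullback penalty decreases an entropy distance to the solution, which keeps the pixels of the solution from becoming too small. Its quadratic model loses this property, and the loss can compound at every corner of the feasible region.

\end{document}
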